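# Tight Bias–Variance Trade-offs for Randomizers with Pure Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Badanidiyuru et al. (NeurIPS 2023) proposed minimum-variance unbiased randomizers for regression with label differential privacy (DP), and asked whether a little bias could remove much of the variance. We answer this question for pure $\varepsilon$-DP randomizers on finite label sets, with bias and variance averaged over a given prior. Bias can help by narrowing the range of the labels, which clipping also does. We prove that, beyond clipping, each unit of root-mean-square bias lowers the standard deviation of the noise by at most $\kappa(\varepsilon)=\Theta(\min\{\varepsilon,\sqrt\varepsilon\})$, and that this is tight in the worst case over label sets and priors. We also find the leading constants: $\kappa(\varepsilon)\sim\varepsilon/\sqrt{12}$ as $\varepsilon\to0$, and $\kappa(\varepsilon)=\sqrt{\varepsilon/2}+o(1)$ as $\varepsilon\to\infty$. In mean squared label error, the worst-case ratio between the best clipped unbiased randomizer and the best unrestricted one is $\sqrt{\varepsilon/2}+O(1)$.

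## 1 Introduction

Differential privacy (DP) [DMNS06] limits what a trained model reveals about any one training example. When the features are public and only the labels are sensitive, the appropriate notion is label DP [CH11]. A simple way to achieve it is to pass each label through a private randomizer and to train on the results.

Two optimal randomizers are known for regression with a prior over the labels. The first, RR-on-Bins [GKK+23], minimizes the error of the noisy label without regard to bias. The second, due to Badanidiyuru et al. [BGK+23], minimizes the variance subject to having no bias. It is much noisier, yet it trained better models in their experiments. Their paper closes by asking about the territory between the two. They suggest that replacing the unbiasedness constraint with a penalty might buy a large drop in variance for a small bias, particularly at small $\varepsilon$.

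One such trade is already in common use: clip the labels to a shorter interval before randomizing them. In this work, we determine how much any other trade can achieve in the worst case. Fix a finite label set and a prior, and let $\sigma$ and $\beta$ denote the root-mean-square noise and bias of a randomizer. We show that for every $\varepsilon$-DP randomizer $\mathcal M$ there is an interval $I$ with the following property. The randomizer $\mathcal U_I$ that clips to $I$ and then applies the optimal unbiased randomizer has, at every label, no more bias than $\mathcal M$, and
$$\sigma(\mathcal M)\ \ge\ \sigma(\mathcal U_I)-\kappa(\varepsilon)\,\beta(\mathcal M),\qquad \kappa(\varepsilon)=\Theta\big(\min\{\varepsilon,\sqrt\varepsilon\}\big).$$
The rate $\kappa$ does not depend on the number of labels, their range, or the prior. We construct instances that match it, including the leading constants as $\varepsilon\to0$ and $\varepsilon\to\infty$.

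In particular, a penalty of weight $\lambda$ on the squared bias gains at most a factor $1+\kappa^2/\lambda$ in the penalized objective over tuning the clipping interval. Since $\kappa$ vanishes as $\varepsilon\to0$, clipping captures essentially all of the benefit of bias at high privacy.

**Organization.** Section 2 sets up notation. Section 3 states the results and explains how bias is removed, and Section 4 describes the matching instances. Section 5 covers related work, and Section 6 lists open questions. Proofs that are omitted from the main text appear in the Appendix.

## 2 Preliminaries

Let $\mathcal Y\subset\mathbb R$ be a finite label set with prior $\mathcal P=(p_y)$, which need not have full support. For functions on $\mathcal Y$, write $\langle f,g\rangle=\sum_yp_yf(y)g(y)$ and $\|f\|^2=\langle f,f\rangle$. The mean and variance of $f$ under $\mathcal P$ are $\bar f$ and $\operatorname{Var}f$. Throughout, $K=e^\varepsilon-1$. The letter $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

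**Definition 1 (DP randomizer).** A *randomizer* $\mathcal M$ assigns to each $y\in\mathcal Y$ an output law $Q_y$ on $\mathbb R$ with finite second moment. It is *$\varepsilon$-DP* if $Q_y\le e^\varepsilon Q_{y'}$ as measures for all $y,y'$.

The *mean function* of $\mathcal M$ is $m(y)=\mathbb E\,\mathcal M(y)$, and $v(y)$ denotes the variance of $\mathcal M(y)$. We set
$$\sigma^2(\mathcal M)=\sum_yp_y\,v(y),\qquad \beta^2(\mathcal M)=\sum_yp_y\,(m(y)-y)^2,\qquad \mathcal G(\mathcal M)=\sigma^2(\mathcal M)+\beta^2(\mathcal M).$$
Up to a factor $\frac12$, $\mathcal G$ is the *noisy label loss* of [BGK+23] for the squared loss. Among all $\varepsilon$-DP randomizers, it is minimized by an RR-on-Bins randomizer [GKK+23]. Such a randomizer maps the label to one of finitely many values and applies randomized response to that value.

For $f:\mathcal Y\to\mathbb R$, define
$$V(f)=\min\{\sigma^2(\mathcal M):\ \mathcal M\text{ is }\varepsilon\text{-DP with mean function }f\}.$$
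The minimum is attained (Lemma 11). For a closed interval $I$, let $\mathrm{clip}_I(y)$ be the point of $I$ nearest to $y$.

**Definition 2 (Clipped unbiased randomizer).** $\mathcal U_I$ is an $\varepsilon$-DP randomizer with mean function $\mathrm{clip}_I$ and $\sigma^2(\mathcal U_I)=V(\mathrm{clip}_I)$.

Labels with the same clipped value can be given the prior-weighted average of their laws without changing $\sigma$. So we may take $\mathcal U_I$ to clip its *input* and then run the optimal unbiased randomizer of [BGK+23], with unrestricted outputs, for the clipped prior. If $I\supseteq\mathcal Y$, it is simply the optimal unbiased randomizer.

## 3 Biased Label-DP Randomizers

Any general comparison between biased and unbiased randomizers has to allow for clipping. To see this, take $\mathcal Y=\{0,1\}$ with $p_1$ tiny. The constant output $0$ has no noise and has bias $\sqrt{p_1}$. An unbiased randomizer satisfies $1\le\mathbb E\,\mathcal M(1)^2\le e^\varepsilon\,\mathbb E\,\mathcal M(0)^2$, so it has $\sigma^2\ge(1-p_1)e^{-\varepsilon}$.

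We therefore compare $\mathcal M$ with $\mathcal U_I$ for the interval
$$I=I(\mathcal M):=[\min m,\ \max m].$$
We call $\beta_{\rm in}(\mathcal M)=\|m-\mathrm{clip}_I\|$ the *inner bias* of $\mathcal M$. Since $m(y)\in I$, the point $\mathrm{clip}_I(y)$ lies between $y$ and $m(y)$. Hence $\mathcal U_I$ has no more bias than $\mathcal M$ at any label, and
$$\beta_{\rm in}^2(\mathcal M)+\beta^2(\mathcal U_I)\le\beta^2(\mathcal M).\tag{1}$$

**Definition 3 (Exchange rate).** $\kappa(\varepsilon)$ is the least $\kappa\ge0$ such that, for every finite label set, every prior and every $\varepsilon$-DP randomizer $\mathcal M$,
$$\sigma(\mathcal M)\ \ge\ \sigma(\mathcal U_{I(\mathcal M)})-\kappa\,\beta_{\rm in}(\mathcal M).$$

Let $\varphi(\varepsilon)=\frac\varepsilon2\coth\frac\varepsilon2-1$. This function is positive and equals $\varepsilon^2/12+O(\varepsilon^4)$ near zero.

**Theorem 4.** *Over all $\varepsilon>0$, $\kappa(\varepsilon)=\Theta(\min\{\varepsilon,\sqrt\varepsilon\})$. Moreover:*

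*(a) for $\varepsilon\le\ln2$, $\ \sqrt{\varphi(\varepsilon)}\le\kappa(\varepsilon)\le\cosh(\varepsilon/2)\sqrt{\varphi(\varepsilon)}$;*

*(b) as $\varepsilon\to\infty$, $\ \kappa(\varepsilon)^2=\varepsilon/2+O(\log\varepsilon)$.*

*The lower bounds on $\kappa$ hold already for randomizers with $I(\mathcal M)=[\min\mathcal Y,\max\mathcal Y]$, for which no label is clipped.*

For example, $0.144\le\kappa(0.5)\le0.149$. The theorem limits the penalized objective suggested in [BGK+23].

**Corollary 5.** *Let $\lambda>0$, let $\mathcal M$ be $\varepsilon$-DP, and let $I=I(\mathcal M)$. Then*
$$\sigma^2(\mathcal U_I)+\lambda\beta^2(\mathcal U_I)\ \le\ \Big(1+\frac{\kappa(\varepsilon)^2}{\lambda}\Big)\big(\sigma^2(\mathcal M)+\lambda\beta^2(\mathcal M)\big).$$

*Proof.* By Cauchy–Schwarz, $(\sigma+\kappa\beta_{\rm in})^2\le(1+\kappa^2/\lambda)(\sigma^2+\lambda\beta_{\rm in}^2)$. Add $\lambda\beta^2(\mathcal U_I)$ and use (1). ∎

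Large values of $\lambda$ arise naturally in learning. Consider least squares on $n$ examples whose labels have empirical distribution $\mathcal P$, with a design of rank $d$ whose leverage scores all equal $d/n$. Randomizing the labels independently changes the fitted values by at most $\beta^2+\frac dn\sigma^2$ in mean square, with equality when the vector of biases lies in the span of the features. By Corollary 5 with $\lambda=n/d$, clipped unbiased randomizers minimize this bound to within a factor $1+\kappa^2d/n$.

The case $\lambda=1$ is the comparison with RR-on-Bins. For large $\varepsilon$, the correct factor here is smaller than the one in Corollary 5.

**Theorem 6.** *(a) For every $\varepsilon>0$, finite label set, prior and $\varepsilon$-DP randomizer $\mathcal M$,*
$$\mathcal G(\mathcal U_{I(\mathcal M)})\le\big(\sqrt{\varepsilon/2}+C\big)\,\mathcal G(\mathcal M).$$
*(b) For every sufficiently large $\varepsilon$, there are a finite label set, a prior and an $\varepsilon$-DP RR-on-Bins randomizer $\mathcal M$ such that, for every interval $I$,*
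$$\mathcal G(\mathcal U_I)\ge\big(\sqrt{\varepsilon/2}-C\big)\,\mathcal G(\mathcal M)>0.$$

### 3.1 Removing Bias at the Same Privacy Level

The upper bounds follow from two statements about the cost of changing the mean function. In both, $m$ and $f$ are arbitrary functions on $\mathcal Y$ such that $f$ takes values in $[\min m,\max m]$.

**Proposition 7.** *If $\varepsilon\le\ln2$, then $\sqrt{V(f)}\le\sqrt{V(m)}+\cosh(\varepsilon/2)\sqrt{\varphi(\varepsilon)}\,\|f-m\|$.*

In this regime, randomized response on a random threshold is optimal for every prior. This gives a closed form for $V$, which we differentiate (Appendix C).

**Proposition 8.** *There is a universal $C\ge1$ such that, if $\varepsilon\ge\ln2$ and $A=\sqrt{\varepsilon/2+C\ln(3+\varepsilon)}$, then*
$$V(f)\le V(m)+2A\sqrt{V(m)}\,\|f-m\|+C\|f-m\|^2 .$$

Here we have no closed form, and we modify an optimal randomizer directly. The idea is as follows. After a rescaling, every $\varepsilon$-DP randomizer mixes a label-dependent law $R_y$ with a common measure $\Lambda$ that dominates all of the $R_y$. To correct a bias $b$, we add to $R_y$ a random shift of mean $b$ whose law, apart from an atom at zero, has density at most $q/|t|$. This adds variance about $b^2/(2q)$.

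To retain privacy, $\Lambda$ must grow so as to cover all possible shifts. The shifts span a ratio of about $e^{\varepsilon/2}$ on each side of zero, so $\Lambda$ grows by a factor of about $1+q\varepsilon$. Balancing the two costs over $q$ gives the term $\sqrt{2\varepsilon V(m)}\,\|f-m\|$. The proof is in Appendices A and B.

## 4 Hard Instances

For small $\varepsilon$, the hard prior is a tight cluster in the middle of the label range (Lemma 14). For large $\varepsilon$, the hard prior spreads the squared bias evenly over as many scales as possible. An unbiased randomizer then has to provide outputs at all of these scales.

Let $\varepsilon$ be sufficiently large, let $t\in[\varepsilon^{-3},1]$, and set
$$N=\lceil\varepsilon^2\rceil,\qquad k=\lfloor N(\varepsilon/2-9\ln N)\rfloor,\qquad L=k/N,\qquad V_0=Ne^{-\varepsilon}.$$
Thus $L=\varepsilon/2-O(\log\varepsilon)$. For $0\le i<k$, let $d_i=N^{-4}e^{-i/N}$, so that $d_i\ge N^5e^{-\varepsilon/2}$. The labels and their masses are:

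- the points $c_j=j/N^2$ for $0\le j\le N+1$, each of mass $N^{-2}$;
- the *satellites* $c_j\pm d_i$ for $1\le j\le N$ and $0\le i<k$, each of mass $tV_0/(2Nk\,d_i^2)$;
- the point $1$, with the remaining mass.

The satellites have total mass at most $N^{-9}$, so $p_1=1-O(1/N)$. Call $c_0,\dots,c_{N+1}$ and $1$ the *anchors*. Let $\mathcal M_0$ round the label to the nearest anchor and then apply debiased randomized response on the anchors. This is an RR-on-Bins randomizer with $I(\mathcal M_0)=[0,1]$.

**Lemma 9.** *On this instance, $\beta^2(\mathcal M_0)=tV_0$ and $\sigma^2(\mathcal M_0)=(1+O(1/N))V_0$. Every $\varepsilon$-DP randomizer $\mathcal M$ that is unbiased on the satellites has*
$$\mathcal G(\mathcal M)\ \ge\ \Big[\big(1-O(1/N)\big)\big(1+2\sqrt{Lt}\big)-2t\Big]V_0 .$$

We use $t=\varepsilon^{-3}$ for Theorem 4(b) and $t=1$ for Theorem 6(b). The lemma is proved in Appendix D, and the theorems are deduced in Appendix E.

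## 5 Related Work

The closest works are [GKK+23] and [BGK+23], which solve the cases $\lambda=1$ and $\lambda=\infty$ of the objective $\sigma^2+\lambda\beta^2$. We know of no earlier tight comparison between these two optima, or with the optima between them.

Minimum-variance unbiased local randomizers have been computed numerically by Chaudhuri et al. [CGR22] and, with dual certificates and optional priors, by Baek et al. [BKC26]. Park, Yoon and Lee [PYL26] found the exact minimax variance on an interval for $\varepsilon\le0.712$. They apply the sign mechanism of [KS25] at a random threshold, observe that the output can be recentered given the threshold, and prove by duality that their mechanism is Bayes optimal for a least favorable prior. The randomizer in our Lemma 13 is of their recentered type. That lemma proves optimality for every prior when $\varepsilon\le\ln2$, using the reduction to staircase patterns of Kairouz et al. [KOV16]. The works [CGR22, BKC26, PYL26] impose exact unbiasedness, whereas we bound what is gained by dropping it.

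In central DP, Amin et al. [AKMV19] study the bias and variance caused by bounding user contributions. Kamath et al. [KMR+23] prove a trade-off between bias and accuracy for mean estimation that is matched by the noisy clipped mean. Their result concerns minimax rates over moment classes. Ours is local, compares randomizers prior by prior, and loses no constant factor on $\sigma$.

Two further ideas are borrowed. Separating out the common part of all output laws, as in Lemma 10, is the privacy blanket decomposition of Balle et al. [BBGN19]. Unbiased rounding on a logarithmic scale, which motivates our shifts, is familiar from gradient compression [HHH+22].

## 6 Conclusion

For pure DP and finite label sets, we determined the worst-case rate at which bias can be exchanged for noise once clipping is accounted for. The rate is known up to a constant factor for all $\varepsilon$, and its leading constant is known in both limits.

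**Discussion.** The bounds also cover feature-oblivious mechanisms [GKK+23] that process i.i.d. labels jointly and release one noisy label $\hat y_i$ per example. For such a mechanism, the law of $\hat y_i$ given $y_i$ is an $\varepsilon$-DP randomizer. Our results therefore apply to its bias and variance conditional on $y_i$.

**Limitations and future work.** We treat the prior as known, and we measure the quality of the labels rather than the test loss of a particular model. A model may be insensitive to some biases, and a randomizer tailored to that model could gain more. The constant in Proposition 8 is large, and the instance of Section 4 needs large $\varepsilon$. For moderate $\varepsilon>\ln2$ our bounds are therefore not numerically sharp, and finding $\kappa(\varepsilon)$ there is open. Vector-valued labels and approximate DP are also open.

## References

[AKMV19] K. Amin, A. Kulesza, A. Muñoz Medina, S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. ICML 2019.

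[BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[BGK+23] A. Badanidiyuru, B. Ghazi, P. Kamath, R. Kumar, E. Leeman, P. Manurangsi, A. V. Varadarajan, C. Zhang. Optimal unbiased randomizers for regression with label differential privacy. NeurIPS 2023. arXiv:2312.05659.

[BKC26] I. Baek, M. Kim, Y. D. Chung. Certifiably optimal mechanisms for numerical data under local differential privacy. arXiv:2510.11116.

[CGR22] K. Chaudhuri, C. Guo, M. Rabbat. Privacy-aware compression for federated data analysis. UAI 2022.

[CH11] K. Chaudhuri, D. Hsu. Sample complexity bounds for differentially private learning. COLT 2011.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[GKK+23] B. Ghazi, P. Kamath, R. Kumar, E. Leeman, P. Manurangsi, A. V. Varadarajan, C. Zhang. Regression with label differential privacy. ICLR 2023.

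[HHH+22] S. Horváth, C.-Y. Ho, L. Horváth, A. N. Sahu, M. Canini, P. Richtárik. Natural compression for distributed deep learning. MSML 2022.

[KMR+23] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

[KOV16] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR 17, 2016.

[KS25] N. Kalinin, L. Steinberger. Efficient estimation of a Gaussian mean with local differential privacy. AISTATS 2025.

[PYL26] H.-Y. Park, S.-M. Yoon, S.-H. Lee. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.

## A Structure of Optimal Randomizers

A *design* consists of a finite measure $\Lambda$ on $\mathbb R$ with finite second moment, together with probability measures $R_y\le\Lambda$ for $y\in\mathcal Y$. In the Appendix we write
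$$n=\Lambda(\mathbb R)\ge1,\qquad\gamma=n/K,\qquad c=\frac1n\int z\,d\Lambda,\qquad S=\int(z-c)^2\,d\Lambda=\min_a\int(z-a)^2\,d\Lambda .$$
Let $m(y)$ and $r_y$ be the mean and variance of $R_y$. The randomizer of the design draws $Z$ from $(\Lambda+KR_y)/(n+K)$ and outputs $c+(1+\gamma)(Z-c)$.

**Lemma 10.** *The randomizer of a design is $\varepsilon$-DP, has mean function $m$, and has variance*
$$v(y)=(1+\gamma)\Big(r_y+\frac SK\Big)+\gamma\,(m(y)-c)^2=(1+\gamma)r_y+\frac{\gamma S}K+\frac1K\int(z-m(y))^2\,d\Lambda.\tag{2}$$
*Every $\varepsilon$-DP randomizer with a nonconstant mean function is the randomizer of a design.*

*Proof.* Privacy follows from $\Lambda\le\Lambda+KR_y\le e^\varepsilon\Lambda$. We have
$$\mathbb E(Z-c)=\frac{m(y)-c}{1+\gamma},\qquad \mathbb E(Z-c)^2=\frac{S/K+r_y+(m(y)-c)^2}{1+\gamma}.$$
These give the mean and the first form of (2). The second form follows from $\int(z-a)^2d\Lambda=S+n(a-c)^2$.

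Conversely, let $\nu$ be the measure whose density is the pointwise minimum of the densities of the $Q_y$. Its mass $s$ is less than $1$, since the $Q_y$ are not all equal. Privacy gives $0\le Q_y-\nu\le K\nu$. Hence $\Lambda=K\nu/(1-s)$ and $R_y=(Q_y-\nu)/(1-s)$ form a design with $(\Lambda+KR_y)/(n+K)=Q_y$. Now push this design forward under $z\mapsto c+(z-c)/(1+\gamma)$. This leaves $n$ and $c$ unchanged, and the randomizer of the new design has output laws $Q_y$. ∎

**Lemma 11.** *The minimum defining $V(f)$ is attained.*

*Proof.* The design $\Lambda=\sum_y\delta_{f(y)}$, $R_y=\delta_{f(y)}$ is feasible. Along a minimizing sequence, the second moment of $Q_y$ is bounded for any label of positive mass, and hence, by privacy, for all labels. Pass to a subsequence along which every $Q_y$ converges weakly. The means converge by uniform integrability, and the second moments are lower semicontinuous. The inequalities $Q_y\le e^\varepsilon Q_{y'}$ pass to the limit on testing against nonnegative bounded continuous functions. ∎

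**Lemma 12.** *Let $\varepsilon\ge\ln2$ and let $m$ be nonconstant. In any design that attains $V(m)$,*

*(i) $\gamma\le27/\sqrt K$, and*

*(ii) $\Lambda$ is supported on $[c-7\sqrt S,\ c+7\sqrt S]$.*

*Proof.* Here $K\ge1$ and $S>0$. After an affine change of the outputs and of $m$, assume that $c=0$ and $S=1$. Since $R_y\le\Lambda$, we then have $r_y+m(y)^2\le1$. If either claim fails, we construct a design with the same means and strictly smaller variance at every label. Its parameters are marked with primes.

(i) Put $x=1/\sqrt K\le1$ and $\eta=x/16$, and suppose that $\gamma>27x$. Let $\Delta=2\sqrt{\eta/K}$. Apply unbiased randomized rounding onto the grid $\Delta\mathbb Z$ to $R_y$ and $\Lambda$, obtaining $R_y'\le\tilde\Lambda$. Set $\Lambda'(\{z\})=\min\{1,\tilde\Lambda(\{z\})\}$, which still dominates every $R'_y$.

Let $J=\lceil\sqrt K\rceil$. The interval $[-J\Delta,J\Delta]$ contains $2J+1\le5\sqrt K$ grid points. By Chebyshev's inequality, the mass of $\tilde\Lambda$ outside it is at most $1/(J\Delta)^2\le4\sqrt K$. Hence $\gamma'\le9x<\gamma$.

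For every $a$, rounding raises the integral of $(z-a)^2$ by at most $\Delta^2/4=\eta/K$ per unit mass. Thus
$$r_y'\le r_y+\eta/K,\qquad S'\le1+\gamma\eta,\qquad\int(z-a)^2d\Lambda'\le\int(z-a)^2d\Lambda+\gamma\eta .$$
The second form of (2) gives $K(v'(y)-v(y))\le\eta(1+\gamma)(1+\gamma')-(\gamma-\gamma')$. This is negative, because
$$\frac1{1+\gamma'}-\frac1{1+\gamma}\ge\frac{18x}{(1+9x)(1+27x)}\ge\frac{18x}{280}>\eta .$$

(ii) Let $u^\pm=\int(\pm z-7)_+\,d\Lambda$, and suppose that $u=u^++u^->0$. Let $\tilde R_y$ and $\tilde\Lambda$ be the images of $R_y$ and $\Lambda$ under clipping to $[-7,7]$, and set
$$\Lambda'=\tilde\Lambda+\tfrac16\big(u^+\delta_7+u^-\delta_{-7}\big).$$
Write $u_y=\int(|z|-7)_+\,dR_y$. The mean $\tilde m$ of $\tilde R_y$ lies in $[-1,1]$, since its second moment is at most $1$. If $\tilde m\le m(y)$, let
$$R'_y=(1-\theta)\tilde R_y+\theta\delta_7,\qquad\theta=\frac{m(y)-\tilde m}{7-\tilde m}\le\frac{\min\{u_y,u^+\}}6 .$$
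Otherwise use $\delta_{-7}$ symmetrically. Then $R'_y\le\Lambda'$, and $R'_y$ has mean $m(y)$.

For $|a|\le1$, clipping lowers $(z-a)^2$ by at least $12(|z|-7)_+$, while $(\pm7-a)^2\le64$. Since $12-64/6=4/3$, we obtain
$$r_y'\le r_y,\qquad\int(z-a)^2d\Lambda'\le\int(z-a)^2d\Lambda-\tfrac43u,\qquad S'\le1 .$$
Also $\gamma'=\gamma+u/(6K)$. By (2), $K(v'(y)-v(y))\le\frac u6(r_y+1/K)-\frac43u\le-u<0$. ∎

## B Removing Bias When $\varepsilon\ge\ln2$

We prove Proposition 8. If $m$ is constant, then $f=m$ and there is nothing to prove. Otherwise take a design that attains $V:=V(m)$, and normalize it so that $c=0$ and $S=1$. Both sides of the claim scale in the same way under this normalization.

Write $B=\|f-m\|^2$. We have $|m|,|f|\le1$, and $\Lambda$ is supported on $[-7,7]$ by Lemma 12. By (2),
$$V\ge1/K,\qquad V\ge\gamma\|m\|^2.\tag{3}$$

Fix $q\in(0,1]$ and put $h=1/((1+\varepsilon)\sqrt K)\le1$. Let $\Gamma$ be the measure with density $q/|t|$ on $\{h\le|t|\le34\}$. Its mass is
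$$|\Gamma|=2q\ln(34/h)\le q\big(\varepsilon+2\ln(34(1+\varepsilon))\big).$$

**Correcting each label.** Fix $y$ and let $b=f(y)-m(y)\in[-2,2]$. We construct a law $R'_y$ with mean $f(y)$ such that
$$R_y'\le\Lambda+R_y*\Gamma,\qquad r'_y\le r_y+\frac{b^2}{2q}+h|b|.\tag{4}$$
By symmetry, assume $b\ge0$.

Suppose first that $b\le32q$, and let $t_0=\max\{h,b\}$. Let $\xi$ have density $q/t$ on $[t_0,t_0+b/q]\subseteq[h,34]$, with its remaining mass at $0$. This is possible because $q\ln(1+b/(qt_0))\le b/t_0\le1$. Direct integration gives
$$\mathbb E\xi=b,\qquad\operatorname{Var}\xi=\frac{b^2}{2q}+b(t_0-b)\le\frac{b^2}{2q}+hb .$$
Let $R'_y$ be the law of $Z+\xi$, where $Z\sim R_y$ is independent of $\xi$. The law of $\xi$ is at most $\delta_0+\Gamma$, so (4) holds.

Suppose now that $b>32q$. Let $R^+\le\Lambda$ be the rightmost unit mass of $\Lambda$, defined by $R^+((z,\infty))=\min\{1,\Lambda((z,\infty))\}$. It stochastically dominates every $R_{y'}$, so its mean is at least $\max m\ge f(y)$. Let $R'_y\le\Lambda$ be the mixture of $R_y$ and $R^+$ that has mean $f(y)$. It stochastically dominates $R_y$, so the two laws have a coupling $Z'\ge Z$ with $\mathbb E(Z'-Z)=b$. The function $(z-m(y))^2$ is $16$-Lipschitz on $[-7,7]$. Hence
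$$r'_y\le\mathbb E(Z'-m(y))^2\le r_y+16b\le r_y+\frac{b^2}{2q},$$
and (4) holds again.

**A common dominating measure.** Let $\tau=1/\sqrt n$, and let $\Gamma_z$ be the restriction of $\Gamma$ to $|t|\le|z|+\tau$. Define two measures:

- $\Lambda_1$ is the image of $\Lambda(dz)\,\Gamma_z(dt)$ under $(z,t)\mapsto z+t$;
- $\Lambda_2$ has density $2q/(|x|+\tau)$ on $[-68,68]$.

If $|z|+\tau<|t|\le34$, then $x=z+t$ satisfies $|x|+\tau\le2|t|\le68$. So for every $z$, the translate of $\Gamma-\Gamma_z$ by $z$ is at most $\Lambda_2$. As $R_y$ is a probability measure and $R_y\le\Lambda$, it follows that $R_y*\Gamma\le\Lambda_1+\Lambda_2$. Therefore $\Lambda'=\Lambda+\Lambda_1+\Lambda_2$ and the laws $R'_y$ form a design with mean function $f$.

The measure $\Lambda_1$ has mass at most $n|\Gamma|$. Each $\Gamma_z$ is symmetric and has second moment at most $q(|z|+\tau)^2$. So for every $a$,
$$\int(x-a)^2d\Lambda_1\le|\Gamma|(1+na^2)+q\int(|z|+\tau)^2d\Lambda\le|\Gamma|(1+na^2)+4q .$$
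The measure $\Lambda_2$ is symmetric. Its mass is $4q\ln(1+68\sqrt n)\le17qn$, and its second moment is at most $2\cdot68^2q$. Put
$$D=\varepsilon+2\ln(34(1+\varepsilon))+10^4,\qquad\delta=qD.$$
Adding the estimates gives
$$\gamma'\le(1+\delta)\gamma,\qquad\int(x-a)^2d\Lambda'\le(1+\delta)(1+na^2)\ \text{ for all }a,\qquad S'\le1+\delta.\tag{5}$$

**Bounding the variance.** Substituting (5) into the second form of (2) gives
$$v'(y)\le(1+\gamma+\delta\gamma)\Big(r'_y+\frac{1+\delta}K\Big)+(1+\delta)\gamma f(y)^2 .$$
Let $w=1+\gamma+D\gamma$. The quantity $1+\gamma+\delta\gamma$ is at most $w$, and also at most $(1+\gamma)(1+\delta\gamma)$. Moreover, $(1+\delta)(1+\delta\gamma)\le1+\delta w$. Using (4), we get
$$v'(y)\le(1+\delta w)\Big[(1+\gamma)\Big(r_y+\frac1K\Big)+\gamma f(y)^2\Big]+w\Big(\frac{b^2}{2q}+h|b|\Big).$$
The bracket has prior average $V+\gamma(\|f\|^2-\|m\|^2)$. By (3), this is at most $W:=(\sqrt V+\sqrt{\gamma B})^2$. Hence
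$$V(f)\le W+w\Big(qDW+\frac B{2q}+h\sqrt B\Big).$$
Choose $q=\min\{1,\sqrt{B/(2DW)}\}$, or let $q\to0$ if $B=0$. Then $qDW+B/(2q)\le\sqrt{2DWB}+B$. By (3), $h\le\sqrt V/(1+\varepsilon)$. We conclude that
$$V(f)\le V+\Big(w\sqrt{2D}+2\sqrt\gamma+\frac w{1+\varepsilon}\Big)\sqrt{VB}+\big(\gamma+w\sqrt{2D\gamma}+w\big)B .$$
Uniformly over $\varepsilon\ge\ln2$, Lemma 12 gives $\gamma=O(e^{-\varepsilon/2})$, and so $w=1+O(\varepsilon e^{-\varepsilon/2})$. The coefficient of $B$ is therefore $O(1)$. The square of the coefficient of $\sqrt{VB}$ is $2D+O(1)=2\varepsilon+O(\ln(3+\varepsilon))$. This proves Proposition 8. ∎

## C Removing Bias When $\varepsilon\le\ln2$

Let $\omega=e^\varepsilon/K^2=1/(4\sinh^2(\varepsilon/2))$, and for $\pi\in[0,1]$ let
$$H(\pi)=\sqrt{\omega+\pi(1-\pi)}.$$
This function is strictly concave and symmetric about $\frac12$. With $a=\frac12\coth\frac\varepsilon2$, we have $H(\frac12+x)^2=a^2-x^2$. Direct calculation gives
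$$K^2H(\pi)^2=(1+K\pi)(1+K-K\pi),\qquad\int_0^1H'^2=\int_{-1/2}^{1/2}\frac{x^2\,dx}{a^2-x^2}=\varphi(\varepsilon).\tag{6}$$

Fix a compact interval $I$ of length $|I|>0$. For $f:\mathcal Y\to I$, let $\pi_f(s)=\mathcal P(f>s)$ and define
$$T(f)=\int_IH(\pi_f(s))\,ds,\qquad\Phi(f)=\sqrt{T(f)^2-\operatorname{Var}f}.$$
We have $f-\bar f=\int_I(\mathbf 1[f>s]-\pi_f(s))\,ds$. The triangle inequality, first in $\mathbb R^2$ and then in $L^2(\mathcal P)$, gives
$$T(f)^2\ge\omega|I|^2+\Big(\int_I\sqrt{\pi_f(1-\pi_f)}\,ds\Big)^2\ge\omega|I|^2+\operatorname{Var}f.\tag{7}$$
In particular, $\Phi(f)$ is well defined and positive.

Order the labels as $y_1,y_2,\dots$ so that $f$ is nonincreasing, and put $\pi_i=p_{y_1}+\dots+p_{y_i}$. Let $g(y_i)$ be the average of $H'$ over $[\pi_{i-1},\pi_i]$, or $0$ if $p_{y_i}=0$. The function $g$ depends on $f$ only through this ordering. Summation by parts, the equality $H(0)=H(1)=\sqrt\omega$, and Jensen's inequality give
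$$T(f)=\sqrt\omega\,|I|+\langle g,f\rangle,\qquad\bar g=0,\qquad\|g\|^2\le\varphi(\varepsilon).\tag{8}$$

**Lemma 13.** *For every $f:\mathcal Y\to I$, $V(f)\le\Phi(f)^2$. Equality holds if $\varepsilon\le\ln2$ and $I=[\min f,\max f]$.*

*Proof.* Write $T=T(f)$. For the upper bound, draw $s\in I$ with density $H(\pi_f(s))/T$, independently of $y$. Apply binary randomized response to the bit $\mathbf 1[f(y)>s]$ and debias it. The result $X\in\{-1/K,\,e^\varepsilon/K\}$ has this bit as its mean and has variance $\omega$. Output
$$\bar f+T\cdot\frac{X-\pi_f(s)}{H(\pi_f(s))}.$$
This randomizer is $\varepsilon$-DP, and its mean is $\bar f+\int_I(\mathbf 1[f(y)>s]-\pi_f(s))\,ds=f(y)$. When $y\sim\mathcal P$, we have $\mathbb E[(X-\pi_f(s))^2\mid s]=H(\pi_f(s))^2$. So the output has total variance $T^2$, and $\sigma^2=T^2-\operatorname{Var}f$.

For the lower bound, take any $\varepsilon$-DP randomizer with mean function $f$. Let $q_y$ be the density of $Q_y$ with respect to $\bar Q=\sum_yp_yQ_y$. Let $q_+$ and $q_-$ be the densities at labels that maximize and minimize $f$, respectively. Put
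$$\bar q=\sum_yp_yq_y,\qquad F=\sqrt\omega\,(q_+-q_-)+\sum_yp_y\,g(y)\,q_y .$$
We claim that, almost everywhere,
$$F^2/\bar q\le q_++q_--\bar q.\tag{9}$$

Regard $q_+$, $q_-$ and the $q_y$ as separate positive variables. The left side of (9) minus the right side is convex and positively homogeneous in them. By privacy, the vector of densities is a positive multiple of a point of $[1,e^\varepsilon]^{|\mathcal Y|+2}$. It therefore suffices to check the vertices of this cube.

At a vertex, $q_y=1+K\mathbf 1[y\in E]$ and $q_\pm=1+Kx_\pm$, where $E\subseteq\mathcal Y$ and $x_\pm\in\{0,1\}$. Let $\pi=\mathcal P(E)$. Then
$$\bar q=1+K\pi,\qquad F=K\Big(\sqrt\omega\,(x_+-x_-)+\sum_{y\in E}p_yg(y)\Big).$$
The sum is the integral of $H'$ over a set of measure $\pi$. By the concavity and symmetry of $H$, its absolute value is at most $H(\pi)-\sqrt\omega$. There are two cases.

- If $x_++x_-\ge1$, then $F^2\le K^2H(\pi)^2$. By (6), $F^2/\bar q\le1+K-K\pi\le q_++q_--\bar q$.
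- If $x_+=x_-=0$, then $F^2\le K^2(H(\pi)^2-\omega)=K^2\pi-K^2\pi^2$. Since $K\le1$, this is at most $1-K^2\pi^2=\bar q\,(q_++q_--\bar q)$.

This proves (9). For the actual densities $\bar q=1$, so integrating (9) gives $\int F^2\,d\bar Q\le1$. By (8), $\int F\,d\bar Q=0$ and $\int zF\,d\bar Q=T$. Cauchy–Schwarz, as in the Cramér–Rao bound, now yields
$$T^2\le\int(z-\bar f)^2\,d\bar Q=\sigma^2+\operatorname{Var}f.\qquad∎$$

*Proof of Proposition 7.* We may assume that $m$ is nonconstant. Let $I=[\min m,\max m]$. By Lemma 13, it suffices to bound $\Phi(f)-\Phi(m)$.

Let $f_s=m+s(f-m)$ for $s\in[0,1]$, which takes values in $I$. Split $[0,1]$ into finitely many closed intervals, on each of which a single ordering of the labels sorts $f_s$. On such an interval $g$ is fixed. Writing $T=T(f_s)$, we get from (8) that
$$\frac d{ds}\Phi(f_s)=\frac{\langle Tg-(f_s-\bar f_s),\ f-m\rangle}{\Phi(f_s)} .$$
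By (7) and (8),
$$2T\langle g,f_s\rangle=2T\big(T-\sqrt\omega|I|\big)\ge T^2-\omega|I|^2\ge\operatorname{Var}f_s.$$
Consequently,
$$\|Tg-(f_s-\bar f_s)\|^2=T^2\|g\|^2-2T\langle g,f_s\rangle+\operatorname{Var}f_s\le T^2\varphi(\varepsilon).$$
Finally, $\operatorname{Var}f_s\le|I|^2/4$ and $\Phi(f_s)^2\ge\omega|I|^2$. Hence $T^2/\Phi(f_s)^2\le1+1/(4\omega)=\cosh^2(\varepsilon/2)$. The derivative is therefore at most $\cosh(\varepsilon/2)\sqrt{\varphi(\varepsilon)}\,\|f-m\|$, and integrating over $s$ finishes the proof. ∎

## D Analysis of the Hard Instances

**Large $\varepsilon$.**

*Proof of Lemma 9.* Each of the $2Nk$ satellites contributes $tV_0/(2Nk)$ to the squared bias, so $\beta^2(\mathcal M_0)=tV_0$. The randomizer $\mathcal M_0$ comes from the design in which $\Lambda$ is the counting measure on the anchors and each $R_y$ is a point mass. By (2), its variance is
$$v(y)=\frac1K\sum_{\text{anchors }a}(a-m(y))^2+O(N^2e^{-2\varepsilon}).$$
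The sum is at most $N+2$ for every $y$, and it is at least $N(1-2/N)^2$ for $y=1$. Since $p_1=1-O(1/N)$, the claim about $\sigma^2(\mathcal M_0)$ follows.

Now let $\mathcal M$ be $\varepsilon$-DP and unbiased on the satellites. We may assume $\mathcal G(\mathcal M)\le NV_0$, since otherwise the bound is immediate. The measure $\mu=e^\varepsilon Q_1$ dominates every $Q_y$. Put $r=N^3e^{-\varepsilon/2}$, and for $1\le j\le N$ let
$$O_j=\{z:|z-c_j|\le r\},\qquad E_j=\{z:r<|z-c_j|<N^{-2}/2\}.$$
These $2N$ sets are disjoint and lie in $[0,2/N]$. Let $E=\bigcup_jE_j$. We show that a large $\mu(E)$ forces a large error at the label $1$, while a small $\mu(E)$ forces a large error at the satellites.

*Error at the label $1$.* The label $c_j$ has mass $N^{-2}$, so $\mathbb E(\mathcal M(c_j)-c_j)^2\le N^4e^{-\varepsilon}$. Markov's inequality gives $\mu(O_j)\ge Q_{c_j}(O_j)\ge1-N^{-2}$. With $\theta=p_1(1-2/N)^2=1-O(1/N)$, we obtain
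$$p_1\,\mathbb E(\mathcal M(1)-1)^2\ge\theta e^{-\varepsilon}\big(N-1+\mu(E)\big).\tag{10}$$

*Error at the satellites.* Define
$$\ell=2\sqrt{\frac{\theta L}{t\,(1+1/(2N))}}\le2N,\qquad\psi(x)=\max\{0,\ x(\ell-x)\}.$$
Consider a satellite $y=c_j+d$, where $d=\pm d_i$. The variable $X=(\mathcal M(y)-c_j)/d$ has mean $1$. Since $x^2\ge\ell x-\psi(x)$ for all real $x$,
$$v(y)/d^2=\mathbb EX^2-1\ge\ell-1-\mathbb E\,\psi(X).$$
For outputs in $O_j$, we have $\psi(X)\le\ell r/|d|\le1$. For outputs outside $O_j\cup E_j$, we have $\psi(X)=0$, because $\ell|d|<N^{-2}/2$. Thus
$$v(y)/d^2\ge\ell-2-\int_{E_j}\psi\Big(\frac{z-c_j}d\Big)\,d\mu(z).\tag{11}$$

Fix $z\in E_j$, and sum the integrand over the $2k$ values of $d$. Only one sign of $d$ contributes. The nonzero terms are values of $s\mapsto\psi(e^s)$ on a grid of spacing $1/N$. This function has integral $\ell^2/2$ and maximum $\ell^2/4$. Its superlevel sets are intervals, and an interval of length $x$ contains at most $Nx+1$ grid points. So the sum is at most $N\ell^2/2+\ell^2/4$.

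Every satellite has $p_yd^2=tV_0/(2Nk)$. Summing (11) with this weight, and using $k=NL$ and the definition of $\ell$, gives
$$\sum_{\text{satellites }y}p_y\,v(y)\ge tV_0(\ell-2)-\frac{tV_0\,\ell^2}{4k}\Big(1+\frac1{2N}\Big)\mu(E)=tV_0(\ell-2)-\theta e^{-\varepsilon}\mu(E).$$
Adding (10) cancels $\mu(E)$ and leaves
$$\mathcal G(\mathcal M)\ge\big[\theta(1-1/N)+t\ell-2t\big]V_0 .$$
Since $t\ell=(1-O(1/N))\cdot2\sqrt{Lt}$, the lemma follows. ∎

**Small $\varepsilon$.**

**Lemma 14.** *If $\varepsilon\le\ln2$, then $\kappa(\varepsilon)\ge\sqrt{\varphi(\varepsilon)}$.*

*Proof.* Fix $k\ge2$, and let $g_i=k\big(H(\frac ik)-H(\frac{i-1}k)\big)$ for $1\le i\le k$. These numbers are strictly decreasing and have mean zero. Let $s_k^2=\frac1k\sum_ig_i^2$. For small $t>0$, take $\mathcal Y=\{-1,1,tg_1,\dots,tg_k\}$, with the prior uniform on the last $k$ labels.

Let $m(\pm1)=\pm1$ and $m=0$ elsewhere, and let $\mathcal M$ attain $V(m)$. Then $I(\mathcal M)=[-1,1]$ and $\beta_{\rm in}(\mathcal M)=ts_k$. By Lemma 13 and (8),
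$$\sigma(\mathcal M)=2\sqrt\omega,\qquad\sigma(\mathcal U_{[-1,1]})=\sqrt{(2\sqrt\omega+ts_k^2)^2-t^2s_k^2}=2\sqrt\omega+ts_k^2+o(t).$$
Letting $t\to0$ gives $\kappa\ge s_k$. As $k\to\infty$, $s_k^2\to\int_0^1H'^2=\varphi(\varepsilon)$. ∎

**Intermediate $\varepsilon$.**

**Lemma 15.** *$\kappa$ is bounded away from zero on every compact subset of $(0,\infty)$.*

*Proof.* Let $a=\coth(\varepsilon/2)$ and $\eta=e^{-\varepsilon}/(4a^2)\le\frac14$. Take $\mathcal Y=\{-1,0,1\}$, with $p_0=\eta$ and $p_{\pm1}=(1-\eta)/2$. Let $\mathcal M$ treat the label $0$ as $1$ and apply debiased randomized response on $\{-1,1\}$. Its outputs are $\pm a$. So $I(\mathcal M)=[-1,1]$, $\sigma^2(\mathcal M)=a^2-1$ and $\beta_{\rm in}^2(\mathcal M)=\eta$.

Now consider any unbiased $\varepsilon$-DP randomizer. Put $\bar Q=(Q_1+Q_{-1})/2$, and define $x\ge0$ by $x^2=\int(|z|-a)^2\,d\bar Q$. Privacy gives $|Q_1-Q_{-1}|\le2\bar Q/a$, and unbiasedness gives $\int z\,d(Q_1-Q_{-1})=2$. Hence $\int|z|\,d\bar Q\ge a$, and so $\int z^2\,d\bar Q\ge a^2+x^2$. Since $Q_0\le e^\varepsilon\bar Q$, we also have
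$$\int z^2\,dQ_0\ge a^2-2a\int\big||z|-a\big|\,dQ_0\ge a^2-2ae^{\varepsilon/2}x .$$
Therefore
$$\sigma^2\ge a^2-1+\eta+(1-\eta)x^2-2\eta ae^{\varepsilon/2}x\ge a^2-1+\eta-\frac{\eta}{4(1-\eta)}\ge a^2-1+\frac{2\eta}3 .$$
It follows that $\kappa\ge\big(\sqrt{a^2-1+2\eta/3}-\sqrt{a^2-1}\big)/\sqrt\eta$, which is a positive continuous function of $\varepsilon$. ∎

## E Proofs of the Main Theorems

Let $\mathcal M$ be $\varepsilon$-DP with mean function $m$. Put $I=I(\mathcal M)$ and $f=\mathrm{clip}_I$. Then $V(m)\le\sigma^2(\mathcal M)$, $V(f)=\sigma^2(\mathcal U_I)$ and $\|f-m\|=\beta_{\rm in}(\mathcal M)$. For $\varepsilon\ge\ln2$, Proposition 8 thus gives
$$\sigma^2(\mathcal U_I)\le\sigma^2(\mathcal M)+2A\,\sigma(\mathcal M)\,\beta_{\rm in}(\mathcal M)+C\beta_{\rm in}^2(\mathcal M).\tag{12}$$

*Proof of Theorem 4.* Part (a) follows from Proposition 7 and Lemma 14. For $\varepsilon\ge\ln2$ we have $C\le A^2$, so (12) gives $\kappa^2\le A^2=\varepsilon/2+C\ln(3+\varepsilon)$.

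For the matching lower bound, apply Lemma 9 with $t=\varepsilon^{-3}$. Each of $1/N$, $Lt$ and $t$ is $O(\varepsilon^{-2})$, so
$$\sigma(\mathcal U_{[0,1]})-\sigma(\mathcal M_0)\ge\big(\sqrt{Lt}-O(\varepsilon^{-2})\big)\sqrt{V_0}.$$
Dividing by $\beta_{\rm in}(\mathcal M_0)=\sqrt{tV_0}$ gives $\kappa\ge\sqrt L-O(\varepsilon^{-1/2})$. Hence $\kappa^2\ge\varepsilon/2-O(\log\varepsilon)$, which proves (b).

These bounds and Lemma 15 give $\kappa=\Theta(\min\{\varepsilon,\sqrt\varepsilon\})$ over all $\varepsilon>0$. In all three instances, the biased randomizer has $I(\mathcal M)=[\min\mathcal Y,\max\mathcal Y]$. ∎

*Proof of Theorem 6.* (a) For $\varepsilon\le\ln2$, use Corollary 5 with $\lambda=1$. For $\varepsilon\ge\ln2$, combine (12) with $2\sigma\beta_{\rm in}\le\sigma^2+\beta_{\rm in}^2$ and (1). This gives $\mathcal G(\mathcal U_I)\le(A+C)\,\mathcal G(\mathcal M)$, and $A=\sqrt{\varepsilon/2}+O(1)$.

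(b) Take the instance of Section 4 with $t=1$, so that $\mathcal G(\mathcal M_0)=(2+O(1/N))V_0$. If $I$ contains every satellite, Lemma 9 gives
$$\mathcal G(\mathcal U_I)\ge\big(2\sqrt L-O(1)\big)V_0\ge\big(\sqrt{\varepsilon/2}-O(1)\big)\,\mathcal G(\mathcal M_0).$$
Otherwise $I$ lies entirely on one side of some satellite. It is then at distance at least $N^{-2}/2$ from $c_0$ or from $c_{N+1}$, each of which has mass $N^{-2}$. So $\mathcal G(\mathcal U_I)\ge N^{-6}/4$, which exceeds $\sqrt\varepsilon\,\mathcal G(\mathcal M_0)$ for large $\varepsilon$. ∎
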